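# Weighted entropy randomisation when several arms meet the target

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted entropy design of Mozgunov and Jaki randomises patients in inverse proportion to each arm's estimated divergence from a clinical target. What does it do when several arms attain the target? We obtain the joint limit law of the allocation and the estimates explicitly, for $m$ arms and $d$ outcome categories. Without a sample size penalty, one on-target arm chosen by chance receives almost all $N$ patients, and the estimates on the others have a size-biased normal law. The effect extends to distances of order $N^{-1/2}(\log N)^{1/4}$ from the target, where the allocation solves a random quadratic programme. The least favourable null limit of Pearson's statistic is chi-square with $(m-1)(d+1)$ degrees of freedom instead of $(m-1)(d-1)$. With a penalty, the limiting proportions are normalised powers of independent Brownian functionals. We give a corrected test and a corrected design, each of which restores the nominal level uniformly.

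## 1 Introduction

Many early phase trials look for an arm whose outcome distribution is close to a target $\gamma$ set by clinicians. For multinomial outcomes, Mozgunov and Jaki (2017) proposed the weighted entropy (WE) design, which needs neither a parametric model nor an ordering of the arms. An arm with $n$ patients is scored by its estimated divergence from $\gamma$, multiplied by a penalty $n^{2\kappa-1}$. Their Rule I randomises in inverse proportion to the scores, and their Phase II example uses it with $\kappa=1/2$.

With drug combinations, schedules or a plateau in efficacy, more than one arm may attain the target. The randomisation probabilities then take the form $0/0$ at the true parameters, and the available theory does not apply. The normal approximation to the score in Mozgunov and Jaki (2017) degenerates at $\gamma$. Caruso and Mozgunov (2024) find limiting proportions for a non-randomised WE design with normal outcomes, but their formula is indeterminate when two arms are on target. General results for response-adaptive randomisation assume continuity at the true parameter (Hu and Zhang, 2004; Baldi Antognini and others, 2026).

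Ties have been studied for other designs. Randomly reinforced urns have random limiting proportions but asymptotically normal test statistics (May and Flournoy, 2009). Under Thompson sampling the proportions can remain random and normality can fail (Zhang and others, 2020; Kalvit and Zeevi, 2021). The closest work we know is that of Han (2026), who identifies the joint limit for tied optimal arms under Thompson sampling as the invariant law of a stochastic differential equation. That law is not available in closed form, and its quantiles are simulated.

In this work we show that the tie problem for Rule I can be solved explicitly. For $\kappa=1/2$ the solution also covers the whole transition from tied to separated arms. This yields statements about tests that are uniform over the null hypothesis, which a limit at exact ties cannot give.

Section 2 describes the design, and Section 3 states the limit laws. Section 4 applies them to testing and selection, and Section 5 is a discussion. All proofs are in the Appendix.

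## 2 Methods

### 2.1 Selection criterion and assignment rules

There are $m\ge2$ arms and $d\ge2$ categories. Put $q=d-1$. Responses are independent, and those on arm $j$ have probability vector $\alpha_j$ in the open simplex $\mathbb S^d$. The divergence from the target $\gamma\in\mathbb S^d$ is

$$\delta(p)=\frac12\Big(\sum_{i=1}^d\frac{(\gamma^{(i)})^2}{p^{(i)}}-1\Big)=\frac12\sum_{i=1}^d\frac{(p^{(i)}-\gamma^{(i)})^2}{p^{(i)}}.$$

Let $x_{j,n}$ be the vector of counts in the first $n$ responses on arm $j$. Given a fixed prior vector $v_j$ with positive entries and sum $\beta_j$, put $\hat p_{j,n}=(x_{j,n}+v_j)/(n+\beta_j)$. The criterion is

$$\hat\delta_{j,n}=\delta(\hat p_{j,n})\max(n,1)^{\theta},\qquad \theta=2\kappa-1,\quad 0<\kappa<1 .$$

**Rule I** assigns the next patient with probabilities proportional to the reciprocals of the current criteria. An arm whose criterion is zero is chosen at once. **Rule II** chooses an arm with the smallest criterion.

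After $N$ patients, $N_j$ of them on arm $j$, the arm with the smallest $\delta(\hat p_{j,N_j})$ is recommended.

### 2.2 Test statistics

Fix a linear map $\Gamma$ from $\{u\in\mathbb R^d:\sum_i u^{(i)}=0\}$ onto $\mathbb R^q$ with $|\Gamma u|^2=\sum_i(u^{(i)})^2/\gamma^{(i)}$. Write $\bar p_j=x_{j,N_j}/N_j$, and let $\bar p$ be the pooled vector of proportions. The standardised errors and Pearson's statistic for homogeneity are

$$Z_j=\sqrt{N_j}\,\Gamma(\bar p_j-\alpha_j),\qquad X^2=\sum_{j=1}^m\sum_{i=1}^d\frac{N_j(\bar p_j^{(i)}-\bar p^{(i)})^2}{\bar p^{(i)}}.$$

With deterministic sample sizes and $\alpha_j\to\gamma$, the limit of $Z_j$ has the standard normal density $\varphi$ on $\mathbb R^q$. We also need the size-biased density

$$\varphi^*(z)=|z|^2\varphi(z)/q .$$

Under $\varphi^*$ the squared norm has the $\chi^2_{q+2}$ distribution.

### 2.3 Continuous-time representation

We use the exponential embedding of urn schemes (Athreya and Karlin, 1968; Rubin's construction in Davis, 1990). Take independent standard exponential variables $E_{j,l}$, independent of the responses, and give arm $j$ its $n$th patient at time

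$$T_j(n)=\sum_{l=0}^{n-1}2\hat\delta_{j,l}E_{j,l}.$$

By lack of memory, the order of assignments is that of Rule I. The clocks $T_1,\dots,T_m$ are independent. If the $N$th patient of the trial is assigned at time $T_*$, then

$$T_j(N_j)\le T_*\le T_j(N_j+1),\qquad j=1,\dots,m. \tag{2.1}$$

## 3 Asymptotic behaviour

Throughout this section, arms $1,\dots,k$ are on or near the target, where $1\le k\le m$. Each remaining arm has a fixed $\alpha_j\ne\gamma$. The symbol $\Rightarrow$ denotes weak convergence as $N\to\infty$.

### 3.1 No penalty

Let $G_1,\dots,G_k$ be independent standard normal variables and let $c_1,\dots,c_k\ge0$. Let $\rho$ minimise $\sum_j(G_j\rho_j+c_j\rho_j^2/2)$ over probability vectors. Equivalently, for some $\tau$,

$$G_j+c_j\rho_j\ge\tau\ \text{ for all }j\le k,\quad\text{with equality if }\rho_j>0. \tag{3.1}$$

The pair $(\rho,\tau)$ is almost surely unique. We call arm $j$ *starved* if $\rho_j=0$.

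**Theorem 1.** *Consider Rule I with $\kappa=1/2$. For $j\le k$, let $\alpha_j$ depend on $N$ so that*

$$\frac{N\delta(\alpha_j)}{\sqrt{q\log N}}\to c_j\in[0,\infty).$$

*Then*

$$\Big(\frac{N_j}{N},\ \frac{\sqrt q}{2\sqrt{\log N}}\log\frac N{N_j},\ Z_j\Big)_{j\le k}\Rightarrow\big(\rho_j,\ (G_j-\tau)^+,\ \xi_j\big)_{j\le k}.$$

*Given $G$, the $\xi_j$ are independent, with density $\varphi$ if $\rho_j>0$ and $\varphi^*$ if $\rho_j=0$. For $j>k$, $N_j/\log N\to q/(2\delta(\alpha_j))$ in probability.*

*Proof.* See Appendix A.2.

If all $c_j=0$, one of the $k$ arms, chosen uniformly, receives almost every patient. Each of the others receives $N\exp(-O_P(\sqrt{\log N}))$ patients. These are large samples, yet their estimates are not asymptotically normal.

The reason is an inspection paradox. The time for which an on-target arm waits for its next patient is roughly proportional to $|Z_j|^2$. When another arm ends the trial, a starved arm is therefore likely to be found in a state with a large error. For binary outcomes its limiting density $z^2\varphi(z)$ is bimodal and vanishes at zero.

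### 3.2 Positive penalty

Let $0<\theta<1$ and let $B_1,\dots,B_k$ be independent standard Brownian motions in $\mathbb R^q$. Define

$$U_j=B_j(1),\qquad V_j=\int_0^1u^{\theta-2}|B_j(u)|^2\,du,\qquad \pi_j=\frac{V_j^{-1/\theta}}{\sum_{i\le k}V_i^{-1/\theta}},\qquad g_j=\frac{|U_j|^2}{\theta V_j}.$$

**Theorem 2.** *Consider Rule I with $1/2<\kappa<1$ and $\alpha_1=\dots=\alpha_k=\gamma$. Then $(N_j/N,Z_j)_{j\le k}$ converges weakly to a pair $(\rho,\xi)$ with the following properties.*

**(a)** *For every bounded measurable $f$,*

$$\mathbb Ef(\rho,\xi)=\mathbb E\Big[f(\pi,U)\sum_{j\le k}\pi_j\prod_{i\le k,\ i\ne j}g_i\Big].$$

**(b)** *The vector $\rho$ has the same distribution as $\pi$.*

**(c)** *If $k=m$, then $X^2$ converges weakly to a law with mean*

$$(m-1)q-m\theta\operatorname{Cov}(V_1,\log\pi_1)>(m-1)q.$$

*Proof.* See Appendix A.3.

Part (b) does not follow from Brownian scaling alone, because each arm is stopped at a time that depends on its own path. The weight in (a) accounts for this dependence. It changes the law of the estimates and cancels exactly from the law of the allocation.

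The limit is easy to evaluate. The variable $V_j$ is distributed as $\sum_l4(\theta z_l)^{-2}\chi^2_{q,l}$, where the chi-square variables are independent and the $z_l$ are the positive zeros of the Bessel function $J_{1/\theta-1}$ (Deheuvels and Martynov, 2003).

### 3.3 Remaining cases

In the other versions of the design, on-target arms do not share patients in the long run.

**Proposition 1.** *Let $\alpha_1=\dots=\alpha_k=\gamma$. Under Rule I with $\kappa<1/2$, and under Rule II with any $\kappa\in(0,1)$, almost surely at most one of these arms receives infinitely many patients.*

*Proof.* See Appendix A.4.

## 4 Examples

We now take Rule I with $\kappa=1/2$.

### 4.1 Testing in a Phase II clinical trial

#### 4.1.1 Setting

Consider a trial with an attainable target, such as a response probability of $0.8$. The null hypothesis is $\alpha_1=\dots=\alpha_m=\alpha$, with $\alpha$ unknown in a compact set $\mathcal K\subset\mathbb S^d$ containing $\gamma$. Write $\mathbb P_\alpha$ for the corresponding law, and let

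$$S=\#\{j:N_j<N/\log N\}.$$

#### 4.1.2 Results

**Theorem 3.** **(a)** *For every $x>0$,*

$$\lim_{N\to\infty}\sup_{\alpha\in\mathcal K}\mathbb P_\alpha(X^2>x)=\lim_{N\to\infty}\mathbb P_\gamma(X^2>x)=\mathbb P\big(\chi^2_{(m-1)(d+1)}>x\big).$$

**(b)** *Let $0<\varepsilon<1$. Reject when $X^2$ exceeds the upper $\varepsilon$ point of the chi-square law with $(m-1)(d-1)+2S$ degrees of freedom. The rejection probability tends to $\varepsilon$ uniformly over $\alpha\in\mathcal K$.*

*Proof.* See Appendix A.5.

Each starved arm thus adds two degrees of freedom, whatever the prior, the target and the number of categories. Table 1 shows the effect of ignoring them.

*Table 1. Limiting size (%) of the uncorrected Pearson test at the nominal 5% level, from Theorem 3(a).*

| | $m=2$ | $m=3$ | $m=4$ | $m=7$ |
|---|---|---|---|---|
| $d=2$ | 27.9 | 42.4 | 55.3 | 81.5 |
| $d=3$ | 20.0 | 30.3 | 39.9 | 63.7 |

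For a fixed $\alpha\neq\gamma$ the proof gives the usual limit. Calibration at a null value far from the target will therefore miss the inflation. In particular, there is no conflict with the simulations of Mozgunov and Jaki (2017), which use a null response probability of $0.3$ and a target of $0.999$.

### 4.2 Selection and power

Equal randomisation resolves differences much larger than $N^{-1/2}$. Near the target, Rule I needs a further factor $(\log N)^{1/4}$, and no choice of test avoids this. Let $\Phi$ be the standard normal distribution function.

**Corollary 1.** **(a)** *Let $m=2$ and $\alpha_1=\gamma$. Suppose that $N\delta(\alpha_2)\to\infty$ and $N\delta(\alpha_2)/\sqrt{q\log N}\to c\in[0,\infty)$. The probability of recommending arm 2 tends to $\Phi(-c/\sqrt2)$ under Rule I, and to zero under equal randomisation.*

**(b)** *Suppose that $\alpha_j\in\mathcal K$ and $N\delta(\alpha_j)=o(\sqrt{\log N})$ for all $j\le m$. Under Rule I, any tests of homogeneity with size at most $\varepsilon$ over $\mathcal K$ have power at most $m\varepsilon+o(1)$.*

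*Proof.* See Appendix A.6.

### 4.3 A modified criterion

One can instead change the design and keep the usual test.

**Theorem 4.** *Fix $a>0$ and apply Rule I to the criterion*

$$\delta(\hat p_{j,n})+a\,\frac{\sqrt{\log(n+1)}}{n+1}.$$

**(a)** *For every $x>0$, $\mathbb P_\alpha(X^2>x)\to\mathbb P(\chi^2_{(m-1)(d-1)}>x)$ uniformly over $\alpha\in\mathcal K$.*

**(b)** *Let arms $1,\dots,k$ be on target and the others fixed and off target. The proportions on the first $k$ arms converge weakly to the probability vector proportional to $(e^{-\sqrt q\,G_j/a})_{j\le k}$. For $j>k$, $N_j/(\log N)^{3/2}\to2a/(3\delta(\alpha_j))$ in probability.*

*Proof.* See Appendix A.7.

Adding exploration to recover normal inference was also proposed for Thompson sampling by Halder and others (2025), who make the allocation asymptotically deterministic. Here it stays random, but it is decided by a vanishing fraction of the responses.

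## 5 Discussion

A criterion that vanishes at the target lets Rule I abandon poor arms quickly: with $\kappa=1/2$ they receive only logarithmically many patients when an on-target arm exists. The same feature leaves the division of patients among good arms to estimation noise. Theorems 1 and 2 describe the outcome exactly. Theorem 2(c) shows that increasing the penalty does not restore the usual null distribution.

The results are asymptotic and assume immediate responses and no safety constraint. Since they depend on $\sqrt{\log N}$ being large, convergence may be slow. We report no simulations, and Table 1 should not be read as a prediction for a given sample size. In a finite trial, the practical lesson is to include null scenarios at and near the target when calibrating a test. The least favourable null sequence for $\kappa>1/2$ remains to be found.

## Appendix A Proofs

Throughout, put

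$$L=\log N,\qquad b=2\sqrt{qL},\qquad n_0=\lfloor N/L^3\rfloor .$$

The letter $K$ denotes a constant that may change from line to line. Besides standard limit theorems, we use two results.

**(F1)** Independent, identically distributed, bounded, centred random vectors with identity covariance can be constructed together with a standard Brownian motion $B$ so that their $n$th partial sum is $B(n)+O(n^{1/3})$ almost surely (Einmahl, 1989).

**(F2)** For a regular recurrent one-dimensional diffusion with finite speed measure, the normalised speed measure is invariant. It is the total variation limit of the law at time $t$, from every starting point (Rogers and Williams, 2000, Section V.54).

### A.1 A single arm

In this subsection $\kappa=1/2$ and the arm label is omitted. Let $U$ be the Ornstein–Uhlenbeck process $dU=-\frac12U\,dx+dw$ in $\mathbb R^q$. Put

$$C(x)=\int_0^x|U(y)|^2dy,\qquad \tilde U=U\circ C^{-1}.$$

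The function $C$ is continuous, strictly increasing and unbounded, so $\tilde U$ is a continuous strong Markov process.

**Lemma 1.** *The density $\varphi^*$ is invariant for $\tilde U$. From any nonzero starting point, the law of $\tilde U(t)$ converges to it in total variation.*

*Proof.* For $q=1$, the time change preserves the scale function and multiplies the speed density, which is proportional to $\varphi(z)$, by $z^2$. Thus (F2) applies.

For $q\ge2$, the same argument applies to $|\tilde U|$ on $(0,\infty)$. By rotational symmetry, $\varphi^*$ is then invariant for $\tilde U$. Couple the given process with a stationary copy so that their norms agree at a large fixed time, with probability close to one. If the positions differ at that time, continue the underlying Ornstein–Uhlenbeck processes as mirror images in the hyperplane bisecting them. This hyperplane contains the origin, so the norms remain equal and the clocks run at the same rate. The hyperplane is hit almost surely, and the copies then meet. ∎

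**Lemma 2.** *For an arm with $\alpha=\gamma$, put*

$$Z(n)=\frac{\Gamma(x_n-n\gamma)}{\sqrt n},\qquad \nu(t)=\max\{n:T(n)\le t\},\qquad G_N=\frac{T(n_0)-qL}{b}.$$

*Let $\eta_N\to0$ be deterministic.*

**(a)** *Almost surely, $T(n)/\log n\to q$ and $T(n+1)-T(n)\to0$.*

**(b)** *$G_N\Rightarrow\mathcal N(0,1)$, and $T(n)=q\log n+bG_N+o_P(b)$ uniformly over $|\log n-L|\le\eta_NL$.*

**(c)** *If $t_N=qL+O(b)$ is deterministic, then $(G_N,Z(\nu(t_N)))\Rightarrow\mathcal N(0,1)\otimes\varphi^*$. Moreover, $Z(n)=Z(\nu(t_N))+o_P(1)$ uniformly over those $n$ with $|T(n)-t_N|\le\eta_N$.*

*Proof.* The increments of $\Gamma(x_n-n\gamma)$ have identity covariance. Take $B$ from (F1) and set $U(x)=e^{-x/2}B(e^x)$, a stationary version of the process above. Almost surely, $Z(n)=U(\log n)+O(n^{-1/6})$.

A Taylor expansion, the law of the iterated logarithm and the bound $\sup_{0\le s\le1}|B(n+s)-B(n)|=O(\log n)$ give

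$$2\delta(\hat p_n)=\frac{|Z(n)|^2}{n}+O(n^{-3/2}\log^3n)=C(\log(n+1))-C(\log n)+O(n^{-7/6}\log n).$$

The errors are summable. Also $\sum_n\delta(\hat p_n)^2<\infty$, so $\sum_n\delta(\hat p_n)(E_n-1)$ converges. Hence, for a finite random variable $W$,

$$T(n)=C(\log n)+W+o(1)\quad\text{almost surely}. \tag{A.1}$$

Since $C(x)/x\to q$ and $|U(x)|^2=O(\log x)$, part (a) follows.

By Itô's formula,

$$C(x)-qx=|U(0)|^2-|U(x)|^2+2\int_0^xU\cdot dw.$$

The martingale has quadratic variation $4C(x)\sim4qx$. Thus $(C(uL)-quL)/b$, $0\le u\le2$, converges weakly to standard Brownian motion. Together with (A.1) and $L-\log n_0=o(b)$, this proves (b).

For (c), we first approximate $W$ by a variable known in advance. After enlarging the space, write $W$ as a measurable function of $(U(x))_{x\ge0}$ and an independent uniform variable. Let $\mathcal F_x$ be generated by that variable and $(U(y))_{0\le y\le x}$. The process $U$ is Markov in this filtration. Put $L'=L-L^{3/4}$. Since $W$ is $\mathcal F_\infty$-measurable, there are $\mathcal F_{L'}$-measurable variables $W_N\to W$ in probability. Furthermore,

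$$G_N=\frac{C(L')-qL'}b+o_P(1),\qquad t_N-W_N-C(L')=qL^{3/4}+O_P(b).$$

Condition on $\mathcal F_{L'}$. The last quantity is the remaining time for $\tilde U$ to run, and it tends to infinity in probability. The starting point $U(L')$ has the fixed density $\varphi$. By Lemma 1, the conditional law of

$$\big(\tilde U(t_N-W_N+s)\big)_{|s|\le1}$$

converges in total variation, in probability, to the law of a continuous stationary path with marginal $\varphi^*$. Finally, (a) and (A.1) give

$$Z(n)=\tilde U\big(t_N-W_N+o_P(1)\big)+o_P(1),$$

uniformly over $n=\nu(t_N)$ and all $n$ with $|T(n)-t_N|\le\eta_N$. Both claims in (c) follow. ∎

**Lemma 3.** *Let $\alpha$ vary with $N$ in a compact subset of $\mathbb S^d$, and put $\lambda=2N\delta(\alpha)$. Then*

$$\max_{n\le N+1}|T(n)-\lambda n/N|=O_P(\sqrt\lambda+L). \tag{A.2}$$

*If $\lambda\le L^2$, then also*

$$\max_{n_0\le n\le N+1}|T(n)-T(n_0)-\lambda n/N|=O_P(\sqrt\lambda+\log L), \tag{A.3}$$

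*and the first $n_0$ responses can be coupled to equal those of an on-target arm with probability tending to one.*

*Proof.* For $p\in\mathbb S^d$ and $r_i=(\gamma^{(i)}/\alpha^{(i)})^2$,

$$2\delta(p)-2\delta(\alpha)=\sum_i(1-r_i)(p^{(i)}-\alpha^{(i)})+\sum_ir_i\frac{(p^{(i)}-\alpha^{(i)})^2}{p^{(i)}}.$$

Here $|1-r_i|\le K\sqrt{\delta(\alpha)}$ and $\mathbb E|\hat p_l-\alpha|^2\le K/(l+1)$. The event $\hat p_l^{(i)}<\alpha^{(i)}/2$ has exponentially small probability in $l$, and $1/\hat p_l^{(i)}\le K(l+1)$ always. Therefore

$$\mathbb E|\delta(\hat p_l)-\delta(\alpha)|\le K\Big(\sqrt{\frac{\delta(\alpha)}{l+1}}+\frac1{l+1}\Big). \tag{A.4}$$

Sum this bound over $0\le l\le N$ or over $n_0\le l\le N$, using the independence of $E_l$ and $\hat p_l$. Kolmogorov's inequality gives

$$\delta(\alpha)\max_{n\le N+1}\Big|\sum_{l<n}(E_l-1)\Big|=O_P(\lambda/\sqrt N)=O_P(\sqrt\lambda).$$

This proves (A.2). It also proves (A.3), since $\lambda n_0/N\le1/L$ in that case.

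The Kullback–Leibler divergence $\mathrm{KL}(\gamma\|\alpha)$ is at most $2\delta(\alpha)$. For $n_0$ responses it is therefore at most $1/L$, and Pinsker's inequality gives the coupling. ∎

### A.2 Proof of Theorem 1

*The limiting problem.* The objective defining $\rho$ is strictly convex in the coordinates with $c_j>0$. Among the other coordinates, only the one with the smallest $G_j$ can be positive. This proves uniqueness. If $\rho_j=0$, then $\tau$ equals its value in the problem with arm $j$ removed, and that value is independent of $G_j$. Hence, almost surely,

$$\rho_j=0\ \text{ implies }\ G_j>\tau. \tag{A.5}$$

*Step 1: proportions.* Use Lemma 3 to couple each arm $j\le k$ with an on-target copy, marked by a superscript $0$. Use the same exponential variables, independent responses after the first $n_0$, and independent couplings for different arms. Let $G_{j,N}$ be the variable of Lemma 2 for the copy. We may ignore the event that a coupling fails. By (A.3),

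$$T_j(n)=qL+b\,\{G_{j,N}+c_jn/N+o_P(1)\}\quad\text{uniformly over }n_0\le n\le N+1. \tag{A.6}$$

In particular, $T_*\le T_1(N+1)=O_P(L)$. For $j>k$ we have $T_j(n)/n\to2\delta(\alpha_j)$ almost surely, so $N_j=O_P(L)$. With probability tending to one, some arm $j\le k$ therefore has $N_j\ge n_0$. By (2.1) and (A.6), $\tau_N=(T_*-qL)/b$ is tight. Thus $T_*/L\to q$, which proves the assertion for $j>k$.

For $j\le k$, (2.1) and (A.6) give

$$\tau_N\le G_{j,N}+c_jN_j/N+o_P(1),$$

with equality up to $o_P(1)$ when $N_j\ge n_0$. When $N_j<n_0$, the inequality follows from $T_*\le T_j(n_0)$. Every subsequential weak limit of $((G_{j,N},N_j/N)_{j\le k},\tau_N)$ thus satisfies (3.1). By uniqueness, the limit is $(G,\rho,\tau)$.

*Step 2: sizes of the starved arms.* On $\{N_j<n_0\}$, (2.1) and Lemma 2(a) give

$$\log N_j=L+o_P(L),\qquad T_j^0(N_j)=T_*+o_P(1). \tag{A.7}$$

Lemma 2(b) then yields $q\log(N/N_j)=b(G_{j,N}-\tau_N)+o_P(b)$. On $\{N_j\ge n_0\}$ we have $\log(N/N_j)=o(b)$ and $G_{j,N}-\tau_N\le o_P(1)$. In both cases

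$$\frac qb\log\frac N{N_j}=(G_{j,N}-\tau_N)^++o_P(1),$$

which gives the second coordinate of the limit.

Put $J_N=\{j\le k:N_j\ge N/L\}$. By (A.5), $J_N$ converges to $\{j:\rho_j>0\}$ jointly with the preceding variables. Also, with probability tending to one, all arms outside $J_N$ together have fewer than $n_0$ patients.

*Step 3: estimates.* Fix a nonempty set $J\subset\{1,\dots,k\}$. Let the clocks run on, and let $T_J$ be the time at which the arms in $J$ have received $N$ patients between them. This time depends only on those arms, and $T_J=qL+O_P(b)$ by (A.6).

On $\{J_N=J\}$, with probability tending to one, these arms are fewer than $n_0$ patients short of $N$ at the end of the trial. For any $i\in J$ we then have

$$0\le T_J-T_*\le T_i(N_i+n_0)-T_i(N_i)\le2n_0\sup_{l\ge N/L}\delta(\hat p_{i,l})\,\max_{l\le2N}E_{i,l}.$$

The Hájek–Rényi inequality gives $\sup_{l\ge N/L}|\hat p_{i,l}-\alpha_i|^2=O_P(L/N)$, and $|\alpha_i-\gamma|^2=O(\sqrt L/N)$. So the supremum in the display is $O_P(L/N)$. The maximum is $O_P(L)$. Hence

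$$T_J-T_*=O_P(1/L)\quad\text{on }\{J_N=J\}. \tag{A.8}$$

For $j\le k$ outside $J$, put $\zeta_j=Z_j^0(\nu_j^0(T_J))$. Conditioning on the arms in $J$ makes $T_J$ deterministic. Lemma 2(c) holds for every admissible sequence $t_N$, so it holds uniformly over $|t_N-qL|\le Kb$. The pairs $(G_{j,N},\zeta_j)$ therefore converge to independent pairs with law $\mathcal N(0,1)\otimes\varphi^*$, and they are asymptotically independent of the arms in $J$.

By (A.7), (A.8) and the second claim in Lemma 2(c), $Z_j=\zeta_j+o_P(1)$ on $\{J_N=J\}$. Centring at $\alpha_j$ instead of $\gamma$ makes no difference, since $\sqrt{n_0}\,|\alpha_j-\gamma|\to0$.

For $j\in J$, sum the centred responses with indices $n_0<l\le sN$ and apply $N^{-1/2}\Gamma$. Call the resulting process $B_{j,N}(s)$. It is independent of $G_{j,N}$ and converges to a standard Brownian motion $B_j$, by Donsker's theorem for bounded triangular arrays. On $\{J_N=J\}$ the ratio $N_j/N$ is bounded away from zero in probability, and

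$$Z_j=\frac{B_{j,N}(N_j/N)}{\sqrt{N_j/N}}+o_P(1).$$

In the joint limit, $G$, the $B_j$ and the limits of the $\zeta_j$ are independent, while $\rho$ is a function of $G$. So $B_j(\rho_j)/\sqrt{\rho_j}$ is standard normal given $G$. Summing over the finitely many sets $J$ completes the proof. ∎

### A.3 Proof of Theorem 2

*Step 1: convergence.* For $j\le k$, jointly and locally uniformly in $s\ge0$,

$$\frac{\Gamma(x_{j,\lfloor sN\rfloor}-\lfloor sN\rfloor\gamma)}{\sqrt N}\Rightarrow B_j(s),\qquad \frac{T_j(\lfloor sN\rfloor)}{N^\theta}\Rightarrow\Theta_j(s)=\int_0^su^{\theta-2}|B_j(u)|^2du.$$

Indeed, by (A.4) the terms with $l\le\eta N$ contribute $O(\eta^\theta)$ in mean to the normalised clock. On $\eta N\le l\le KN$, apply Donsker's theorem and the expansion of $\delta(\hat p_l)$ in the proof of Lemma 2. On this range, replacing $E_{j,l}$ by one changes the normalised clock by a martingale whose variance, given the responses, is $O_P(1/N)$. Now let $\eta\to0$.

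It follows that $T_*=O_P(N^\theta)$. For $j>k$, $T_j(n)/n^{1+\theta}$ has a positive almost sure limit, so $N_j=o_P(N)$. Each $\Theta_j$ increases continuously and strictly from $0$ to $\infty$. By (2.1), the limit is therefore given by

$$\Theta_1(\rho_1)=\dots=\Theta_k(\rho_k),\qquad\sum_j\rho_j=1,\qquad\xi_j=\frac{B_j(\rho_j)}{\sqrt{\rho_j}}. \tag{A.9}$$

*Step 2: a change of clock.* We use a standard identity from Palm theory (see Geman and Horowitz, 1973), and include its proof. Let $Y$ be a continuous process on $\mathbb R$ and $h$ a random increasing homeomorphism of $\mathbb R$. Call $(Y,h)$ a *stationary pair* if $(Y(\cdot+t),h(\cdot+t)-t)$ has the same law for all $t$. Then $(Y\circ h^{-1},h^{-1})$ is also a stationary pair. For $f\ge0$,

$$\begin{aligned}\mathbb E\int_0^1f(Y(x))\,dh(x)&=\int_{\mathbb R}\mathbb E\big[f(Y(h^{-1}(y)));\ 0\le h^{-1}(y)\le1\big]dy\\&=\int_{\mathbb R}\mathbb E\big[f(Y(h^{-1}(0)));\ 0\le y+h^{-1}(0)\le1\big]dy\\&=\mathbb Ef(Y(h^{-1}(0))).\end{aligned}$$

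If $h$ is locally absolutely continuous with $h'=g(Y)$ almost everywhere, this reads

$$\mathbb Ef(Y(h^{-1}(0)))=\mathbb E[f(Y(0))\,g(Y(0))]. \tag{A.10}$$

*Step 3: proof of (a).* We apply (A.10) twice. First put

$$U_j(x)=e^{-x/2}B_j(e^x),\qquad V_j(x)=e^{-\theta x}\Theta_j(e^x),\qquad h_j(x)=\theta^{-1}\log\Theta_j(e^x).$$

By Brownian scaling, $((U_j,V_j),h_j)$ is a stationary pair. The values $U_j(0)$ and $V_j(0)$ are the variables of Section 3.2. Also

$$h_j(x)=x+\theta^{-1}\log V_j(x),\qquad h_j'(x)=\frac{|U_j(x)|^2}{\theta V_j(x)}.$$

Let $(\tilde U_j,\tilde V_j)=(U_j,V_j)\circ h_j^{-1}$ and $\tilde Y=(\tilde U_j,\tilde V_j)_{j\le k}$. By (A.10) and independence, the law of $\tilde Y(0)$ has density $\prod_ig_i$ with respect to the law of $(U_j,V_j)_{j\le k}$.

Next put $H(y)=\log\sum_j\exp h_j^{-1}(y)$. Then $(\tilde Y,H)$ is a stationary pair, and

$$\exp h_j^{-1}(y)=e^y\,\tilde V_j(y)^{-1/\theta}.$$

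Each $h_j$ is continuously differentiable with $h_j'>0$ almost everywhere, so its inverse is locally absolutely continuous. Hence so is $H$, with $H'=\sum_j\pi_j/g_j$, where $\pi_j$ and $g_j$ are evaluated at $\tilde Y$. By (A.10), the law of $\tilde Y(H^{-1}(0))$ has density

$$\Big(\prod_ig_i\Big)\sum_j\frac{\pi_j}{g_j}=\sum_j\pi_j\prod_{i\ne j}g_i.$$

At $y=H^{-1}(0)$ the numbers $\exp h_j^{-1}(y)$ solve (A.9). Thus $\rho=\pi(\tilde V(y))$ and $\xi=\tilde U(y)$, which proves (a).

*Step 4: proof of (b).* Taking $f=1$ in (A.10) gives $\mathbb Eg_j=1$. Let $\psi$ have a continuous, compactly supported derivative. Since $(\log V_j)'=\theta(h_j'-1)$, stationarity gives

$$0=\mathbb E[\psi(\log V_j(1))-\psi(\log V_j(0))]=\theta\,\mathbb E[\psi'(\log V_j)(g_j-1)].$$

Hence

$$\mathbb E[g_j\mid V_j]=1. \tag{A.11}$$

Given $V_1,\dots,V_k$, the density in (a) therefore has mean $\sum_j\pi_j=1$. This proves (b).

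*Step 5: proof of (c).* When all arms share a vector that tends to $\gamma$,

$$X^2=(1+o_P(1))\Big\{\sum_j|Z_j|^2-\Big|\sum_j\sqrt{N_j/N}\,Z_j\Big|^2\Big\}. \tag{A.12}$$

Let $Q$ be the weak limit and put $R=|U_1|^2$. The cross terms have mean zero, by the symmetry $U_j\mapsto-U_j$. By (a), (A.11) and exchangeability,

$$\frac{\mathbb EQ}m=\mathbb E\big[(1-\pi_1)R\{\pi_1+(1-\pi_1)g_1\}\big]=\mathbb E[(1-\pi_1)R]+\mathbb E[(1-\pi_1)^2R(g_1-1)].$$

Hold $V_2,\dots,V_m$ fixed and regard $F=\pi_1-\log\pi_1$ as a function of $V_1$. Its derivative is $(1-\pi_1)^2/(\theta V_1)$. Along the stationary process of arm 1,

$$dR=(q-R)\,dx+2U_1\cdot dw,\qquad dV_1=(R-\theta V_1)\,dx.$$

Each $V_j$ is a positive Gaussian quadratic form of infinite rank and finite mean. It therefore has all positive and negative moments, and we may take expectations in Itô's formula for $RF$. By stationarity,

$$\mathbb E[(1-\pi_1)^2R(g_1-1)]=\mathbb E[(R-q)F].$$

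Using $\mathbb ER=q$, $\mathbb E\pi_1=1/m$ and $\mathbb E[R\mid V_1]=\theta V_1$, we obtain

$$\mathbb EQ/m=q(1-1/m)-\theta\operatorname{Cov}(V_1,\log\pi_1).$$

The covariance is negative, because $\pi_1$ is strictly decreasing in $V_1$ and the $V_j$ are independent. ∎

### A.4 Proof of Proposition 1

Under Rule I with $\theta<0$, (A.4) gives $\mathbb ET_j(\infty)<\infty$ for $j\le k$. These limits are independent and have continuous distributions, so they are distinct. If $N_j\to\infty$, then $T_*\to T_j(\infty)$ by (2.1). This can hold for at most one $j\le k$.

Under Rule II, the law of the iterated logarithm gives $\hat\delta_{j,n}\to0$ for $j\le k$. Suppose that two of these arms are both selected infinitely often. The largest value $M>0$ of their two criterion sequences is attained only finitely often. Consider the last time that either arm is selected at the value $M$. The other arm's current criterion is at least $M$, so it equals $M$. That arm is later selected at this value, a contradiction. ∎

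### A.5 Proof of Theorem 3

By a subsequence argument, it suffices to consider common vectors $\alpha$ that converge in $\mathcal K$ and satisfy $\lambda/b\to c\in[0,\infty]$, where $\lambda=2N\delta(\alpha)$.

Suppose that $c<\infty$, and apply Theorem 1 with $k=m$. By Step 2 of its proof, $S$ converges jointly with the other variables to the number $s$ of starved arms. Condition on $G$ in the limit of (A.12). The $m-s$ arms with $\rho_j>0$ contribute a $\chi^2_{(m-s-1)q}$ variable, by orthogonal projection. Each starved arm contributes an independent $\chi^2_{q+2}$ variable. Given $s$, the limit of $X^2$ is therefore

$$\chi^2_{(m-1)q+2s}. \tag{A.13}$$

Suppose that $c=\infty$. Pass to a subsequence on which either $\lambda\le L^2$ or $\lambda>L^2$. In the first case use (A.3), the coupling and Lemma 2(b), and put $A_N=qL$. In the second use (A.2), and put $A_N=0$. In both cases

$$T_j(\lfloor uN\rfloor)=A_N+u\lambda+o_P(\lambda)\qquad\text{for each }0<u\le1. \tag{A.14}$$

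For $u<u'$, it follows that $T_i(\lfloor uN\rfloor)<T_j(\lfloor u'N\rfloor)$ for all $i,j$, with probability tending to one. By (2.1), $N_j/N\to1/m$. Donsker's theorem now gives independent normal limits for the standardised errors, where $\Gamma$ is formed from the limit of $\alpha$ in place of $\gamma$. Thus (A.13) holds with $s=0$.

Part (b) follows from (A.13). Part (a) follows because $s\le m-1$ always, and $s=m-1$ almost surely when $\alpha=\gamma$. ∎

### A.6 Proof of Corollary 1

(a) Write $D_j=N\delta(\hat p_{j,N_j})$. A Taylor expansion gives

$$2D_j=(1+o_P(1))\frac N{N_j}\Big|Z_j+\sqrt{N_j}\,\Gamma(\alpha_j-\gamma)+o_P(1)\Big|^2.$$

Apply Theorem 1. If $j\notin J_N$, then $D_j/L\to\infty$ in probability. If $1\in J_N$, then $D_1=O_P(1)$. If $2\in J_N$, then $D_2=(1+o_P(1))N\delta(\alpha_2)$, which tends to infinity and is $O_P(\sqrt L)$.

Up to an event of vanishing probability, arm 2 is therefore recommended exactly when $1\notin J_N$. The limiting probability is $\mathbb P(G_1>G_2+c)=\Phi(-c/\sqrt2)$. Under equal randomisation, $D_1=O_P(1)$ and $D_2\to\infty$.

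(b) Let $\mathcal E_j$ be the event that every arm other than $j$ has fewer than $n_0$ patients. By Theorem 1, $\mathbb P(\bigcup_j\mathcal E_j)\to1$.

Compare the given scenario with the null scenario in which every arm has vector $\alpha_j$. Use the same exponential variables, and the same responses on arm $j$. By Lemma 3, the first $n_0$ responses on every other arm can also be made to agree, with probability tending to one. When they agree and $\mathcal E_j$ occurs, the two trials produce identical data. Hence $\mathbb P(\text{rejection and }\mathcal E_j)\le\varepsilon+o(1)$. Sum over $j$. ∎

### A.7 Proof of Theorem 4

The modification adds to $T_j(n)$ the quantity

$$2a\sum_{l<n}\frac{\sqrt{\log(l+1)}}{l+1}E_{j,l}=\frac{4a}3(\log n)^{3/2}+O(1)\quad\text{almost surely},$$

because the coefficients are square summable. At $n=\lfloor uN\rfloor$ this equals

$$\tfrac{4a}3L^{3/2}+2a\sqrt L\log u+O_P(1),$$

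uniformly for $u$ in compact subsets of $(0,1]$.

First take the scenarios of Theorem 1. Centre the clocks at $qL+\frac{4a}3L^{3/2}$ and divide by $b$. By (A.6), the clocks of the first $k$ arms converge, uniformly on those compact sets, to

$$u\mapsto G_j+c_ju+\frac a{\sqrt q}\log u. \tag{A.15}$$

For $j>k$ we still have $T_j(n)/n\to2\delta(\alpha_j)$. As in Step 1 of Appendix A.2, the normalised time $T_*$ is tight. Thus $T_*/L^{3/2}\to4a/3$, which gives the stated limit of $N_j$ for $j>k$.

The functions (A.15) are continuous and strictly increasing, and they tend to $-\infty$ at zero. By (2.1), the proportions converge to the unique probability vector $\rho$ at which they take a common value. All its entries are positive. Taking $c_j=0$ completes the proof of (b).

Since $\rho$ is a function of $G$, the argument for the arms in $J$ in Step 3 of Appendix A.2 now applies to all $k$ arms. Their limits $\xi_j$ are independent standard normal vectors given $G$. Along null sequences with $\lambda/b\to c<\infty$, (A.12) therefore gives the limit $\chi^2_{(m-1)q}$.

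If $\lambda/b\to\infty$, then (A.14) remains valid after adding $\frac{4a}3L^{3/2}$ to $A_N$, and the same limit follows as in Appendix A.5. The subsequence argument proves (a). ∎
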